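\documentclass[11pt]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\theoremstyle{plain} \numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\PP{\mathbb P}
\def\X{\mathcal X}
\def\B{\mathcal B}
\def\U{\mathcal U}
\def\HH{\mathcal H}
\def\one{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[A giant component of global minima]{A giant component of global minima in mildly overparameterized neural networks}
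\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a neural network with $n$ parameters is trained on $d<n$ data points, its zero-loss parameters generically form a manifold $M$. Experiments suggest that one can travel between minima without raising the loss, but the standard theorems on the connectedness of $M$ require a layer with more than $d$ neurons. We prove that $n\ge Cd$ parameters are enough to connect almost all of $M$. The setting is a network of any fixed depth, with layers of comparable width, an activation such as tanh or GELU, random inputs and generic bounded labels. Among the global minima whose layers have bounded norm, all but a fraction $e^{-cn}$ by volume lie in a single component of $M$. Width of order $\sqrt d$ therefore suffices, and the condition on $n$ is optimal up to the constant.
\end{abstract}
\maketitle

\section{Introduction}

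If a neural network is trained twice on the same data, the two solutions can usually be joined by a path on which the loss stays low \cite{draxler,garipov}. This is known as mode connectivity. In this paper we ask how many parameters a network needs before its loss landscape has this property.

Cooper \cite{cooper} showed that for a smooth network with $n$ parameters and $d<n$ data points, the zero set $M$ of the loss $L$ is generically empty or a manifold of dimension $n-d$. That argument gives no information on the components of $M$. Connectedness is known for very wide networks. Following work of Freeman and Bruna \cite{freeman} and of Venturi, Bandeira and Bruna \cite{venturi}, Nguyen \cite{nguyen19,nguyen21} proved it for a class of deep networks whose first layer has $d+1$ neurons. If all layers have comparable width, this means about $d^2$ parameters. The regime singled out in \cite{cooper20} as the realistic one has $n=O(d)$, and so width about $\sqrt d$.

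For narrower networks, the results we know of are approximate or conditional. Kuditipudi et al.\ \cite{kuditipudi} connect, up to a small increase in loss, solutions that are assumed stable under dropout. They also give examples in which $M$ is disconnected. Shevchenko and Mondelli \cite{shevchenko} prove approximate dropout stability in the mean field regime. The closest work is that of Nguyen, Br\'echet and Mondelli \cite{nbm}. They reach width $\sqrt d$ by assuming that a fixed fraction of the last hidden layer can be deleted at small cost, and that cost enters their bound on the barrier. They suggest that training may concentrate on one large connected region of minima, even when the set of all minima is disconnected.

We prove that such a region exists once $n$ is a large constant multiple of $d$, and that it takes up nearly all of $M$. There is no stability assumption and no increase in loss along the paths. Below, $\Theta_R$ is the set of networks whose layers have norm at most $R$, where $R$ is any fixed number. The precise setting is in Section \ref{assumptions}.

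\begin{theorem*}
Suppose that $n\ge Cd$. With high probability over the inputs, the following hold.
\begin{enumerate}
\item Outside a subset of $\Theta_R$ of relative volume $e^{-cn}$, any two networks in $\Theta_R$ are joined by a path on which, for all labels, $L$ never exceeds the larger of its values at the endpoints. Each such network is also joined to $M$ by a path on which $L$ never increases.
\item For all bounded label vectors outside a set of measure $e^{-cn}$, one component of $M$ contains all but a fraction $e^{-cn}$ of the $(n-d)$-dimensional volume of $M\cap\Theta_R$.
\end{enumerate}
\end{theorem*}

If $n<d$ then $M$ is empty for almost all labels, so only the constant $C$ can be improved.

In Section \ref{component} we identify the large component. It contains the generic minima that leave about $d/h$ neurons unused, where $h$ is the width. This part adapts the method of \cite{kuditipudi,nbm} to smooth activations. In Section \ref{local} we study the derivative of the predictions with respect to the last hidden layer. Bombari, Amani and Mondelli \cite{bombari} proved that the Jacobian of a deep network is surjective, with quantitative bounds, at a random initialization when $n$ exceeds $d$ by logarithmic factors. We need an estimate that has no logarithms, survives a perturbation of constant size, and fails with probability only $e^{-cn}$.

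In Section \ref{typicalparam} we use this estimate to switch neurons off while keeping every prediction fixed, which proves (1). In Section \ref{typicalmin} we bound the volume of $M$ from below and deduce (2). In Section \ref{flow} we show that gradient flow avoids the exceptional set for a time of order $\sqrt{n/d}$, up to logarithms, provided its weights stay bounded.

\subsection{Assumptions}\label{assumptions}
Fix an integer $T\ge1$ and numbers $K\ge1$, $R>0$ and $\lambda\ge0$.

The network has $T$ hidden layers and computes $f_\theta(x)=u_{T+1}\in\R$, where
$$z_0=x,\qquad u_l=W_lz_{l-1}+b_l,\qquad z_l=\sigma(u_l).$$
The input dimension $h_0=p$ and the hidden widths $h_1,\dots,h_T$ lie in $[h,Kh]$, so $n$ is comparable to $h^2$. We write $a=W_{T+1}^\top$ for the output weights.

The activation $\sigma$ is real analytic and not affine. Its first three derivatives are bounded, and $\sigma'$ has limits at $\pm\infty$. Examples are tanh, sigmoid, softplus, GELU and SiLU.

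The inputs $x_1,\dots,x_d$ are independent samples from a law $\mu$ on the ball $\X=\{|x|\le K\sqrt h\}$. We assume that $\E|x-\E x|^2\ge h/K$, and that $\mu$ satisfies the log-Sobolev inequality $\mathrm{Ent}(g^2)\le2K\,\E|\nabla g|^2$. We also assume that $\mu$ has no atoms and, if $T=1$, gives no mass to hyperplanes. Examples are the uniform law on the sphere of radius $\sqrt p$ and the standard Gaussian conditioned on $|x|\le2\sqrt p$. Expectations of functions of $x$ are taken under $\mu$.

The labels $y\in\R^d$ may depend on the inputs in any way. We put
$$F(\theta)=(f_\theta(x_1),\dots,f_\theta(x_d)),\qquad L=|F-y|^2,\qquad M=M_y=F^{-1}(y).$$

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. On parameters we use
$$\|\theta\|=\max_l\max\big(\|W_l\|,|b_l|/\sqrt h\big),\qquad |\theta|_h^2=\sum_l\big(h\|W_l\|_F^2+|b_l|^2\big).$$
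Let $\Theta_R=\{\|\theta\|\le R\}$, and let $\pi$ be the probability measure on $\Theta_R$ with density proportional to $\exp(-\lambda|\theta|_h^2)$. For $\lambda=0$ this is normalized volume. For $\lambda>0$ and $R$ large it is a Gaussian initialization, conditioned on an event of probability $1-e^{-ch}$.

Positive constants $c,C,\dots$ depend only on $\sigma,T,K,R,\lambda$, unless we indicate otherwise. When we take $n/d$ large, $h$ is then large and $d/h^2$ is small.

\section{A distinguished component of $M$}\label{component}

This section is deterministic. Let
$$q=\lfloor h/2\rfloor,\qquad k=4\lceil d/q\rceil,$$
and assume $3k\le h$, which holds when $n/d$ is large. We say that $d$ vectors are in \emph{general position} if any $q+1$ or fewer of them are affinely independent. We need only that the inputs are distinct, and in general position if $T=1$. This holds almost surely.

\subsection{A few neurons can fit the data}
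Let $\eta$ denote the parameters of the first $T-1$ layers. Call $\eta$ \emph{generic} if, for each $1\le l\le T-1$, the vectors $z_l(x_1),\dots,z_l(x_d)$ are in general position.

\begin{lemma}\label{generic}
The generic $\eta$ form a connected open set of full measure.
\end{lemma}

\begin{proof}
Consider one layer, with distinct inputs $\xi_1,\dots,\xi_d$. The vectors $(\sigma(w\cdot\xi_i+b))_i$ span $\R^d$, by a classical argument \cite{pinkus}. Indeed, let $r$ be orthogonal to all of them. Choose $v$ with the $v\cdot\xi_i$ distinct, put $w=tv$, and differentiate $j$ times at $t=0$. This gives $\sigma^{(j)}(b)\sum_ir_i(v\cdot\xi_i)^j=0$ for all $j$ and $b$. Since $\sigma$ is not a polynomial, $r=0$.

So for each set of at most $q+1$ indices, some choice of $q$ neurons gives affinely independent outputs on that set. Hence $q$ neurons give outputs in general position unless their parameters lie in a proper analytic subset $N$. Take two disjoint groups of $q$ neurons, with parameters $\omega_1$ and $\omega_2$. The set $\{\omega_1\notin N\}\cup\{\omega_2\notin N\}$ has full measure. It is connected, because either group can move freely while the other rests outside $N$. The parameters for which the whole layer has outputs in general position contain this dense connected set, so they also form a connected set of full measure.

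Now induct on the layers, using Fubini's theorem and the fact that an open set with connected projection and connected fibers is connected.
\end{proof}

The next lemma combines Baum's grouping of points by hyperplanes \cite{baum} with a doubling argument used in \cite{bubeck,madden}.

\begin{lemma}\label{fit}
Let $\eta_0$ be generic and $y\in\R^d$. For $\eta$ near $\eta_0$ there is a choice of $k$ neurons in the last hidden layer, with their output weights, whose total output on the data is $y$. The choice is continuous in $\eta$.
\end{lemma}

\begin{proof}
Let $\xi_i=z_{T-1}(x_i)$, computed at $\eta_0$. Divide the indices into $k/4$ groups of size at most $q$. For each group $I$, general position gives an affine function $\ell_I$ that vanishes at $\xi_i$ exactly when $i\in I$. Choose $t_1,t_2$ with $\sigma'(t_1)\ne\sigma'(t_2)$, and give $I$ two neurons with preactivations $N\ell_I+t_1$ and $N\ell_I+t_2$. Let $\omega_0$ denote the incoming weights and biases of these $k/2$ neurons. For general $\eta$ and $\omega$, let $G_\eta(\omega)\in\R^d$ be the sum of their outputs.

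Perturb the two preactivations of $I$ in the directions $\ell$ and $-\ell$, where $\ell$ is affine. As $N\to\infty$, the derivative of the $i$th coordinate of $G_{\eta_0}$ tends to
$$(\sigma'(t_1)-\sigma'(t_2))\,\one_{i\in I}\,\ell(\xi_i).$$
These vectors span $\R^d$, so $DG_{\eta_0}(\omega_0)$ is onto for large $N$. By the implicit function theorem, for a fixed small $\epsilon>0$ we can solve $G_\eta(\omega)-G_\eta(\omega_0)=\epsilon y$ continuously in $\eta$ near $\eta_0$. Use the neurons $\omega$ and $\omega_0$, with output weights $1/\epsilon$ and $-1/\epsilon$.
\end{proof}

\subsection{Flexible networks}

\begin{definition}
A network $\theta\in\R^n$ is \emph{slack} if $\eta$ is generic and at least $k$ of the output weights $a_j$ are zero. It is \emph{flexible} if it is joined to a slack network by a path on which $F$ is constant. We write $M_y^*$ for the set of flexible points of $M_y$. A path is \emph{straight} if its image under $F$ moves monotonically along a line segment.
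\end{definition}

\begin{proposition}\label{connect}
For every $y\in\R^d$, the set $M_y^*$ is a nonempty path component of $M_y$. Any two flexible networks are joined by a straight path.
\end{proposition}

\begin{proof}
Nonemptiness follows from Lemma \ref{fit}. Let $\theta$ be slack, with $a_j=0$ on a set $I$ of $k$ neurons, and let $y'\in\R^d$. Take any $k$-neuron solution for $y'$ with the same $\eta$. Move the incoming weights and biases on $I$ to those of this solution, which leaves $F$ unchanged. Then move the output layer linearly to that of the solution, supported on $I$. This is a straight path from $\theta$ to a slack point of $M_{y'}$.

Now take $y'=y=F(\theta)$. Since $3k\le h$, we can repeat the move, first onto $k$ neurons outside $I\cup\{1,\dots,k\}$ and then onto $\{1,\dots,k\}$. Finally we set the unused parameters of the last hidden layer to zero. The endpoint can be chosen to depend only on $\eta$ and $y$. So the slack points of $M_y$ with a given $\eta$ lie in one path component of $M_y$. This component is locally constant in $\eta$ by Lemma \ref{fit}, hence constant by Lemma \ref{generic}. This proves the first claim. The second follows by using the move above to pass from $M_y^*$ to $M_{y'}^*$.
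\end{proof}

\section{The local geometry of the last hidden layer}\label{local}

We use two standard consequences of the log-Sobolev inequality \cite{ledoux}. Smooth functions satisfy the Poincar\'e inequality $\Var g\le K\E|\nabla g|^2$, and a $\Lambda$-Lipschitz function on $\X$ satisfies
\begin{equation}\label{herbst}
\E e^{t(g-\E g)}\le e^{K\Lambda^2t^2/2}\qquad(t\in\R).
\end{equation}
In particular $\|g-\E g\|_{\rm sg}\le C\Lambda$, where $\|g\|_{\rm sg}=\inf\{t>0:\E e^{g^2/t^2}\le2\}$. Also, the covariance of a $\Lambda$-Lipschitz vector has norm at most $K\Lambda^2$. For $\theta\in\Theta_R$, the maps $u_l$ and $z_l$ are $C$-Lipschitz and bounded by $C\sqrt h$ on $\X$.

\subsection{Most networks are nonlinear}
Given $\kappa>0$, call neuron $j$ of the last hidden layer \emph{active} if $\Var\sigma'(u_{T,j})\ge\kappa$. Call $\theta$ \emph{nonlinear} if it has at least $\kappa h$ active neurons. These notions do not involve the sample.

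\begin{lemma}\label{nonlinear}
There is a constant $\kappa>0$ such that $\pi(\theta\text{ is not nonlinear})\le e^{-n}$.
\end{lemma}

\begin{proof}
A matrix with independent $N(0,c/h)$ entries has norm at most $R$ with probability at least $1/2$. So the uniform density on $\{\|W_l\|\le R\}$ is at most $(C\sqrt h)^{h_lh_{l-1}}$. On the same set, the density of independent $N(0,1/h)$ entries is at least $(c\sqrt h)^{h_lh_{l-1}}$. Also $|\theta|_h^2\le Cn$ on $\Theta_R$. Up to a factor $e^{Cn}$, we may therefore fix the biases and the output layer, and give $W_1,\dots,W_T$ independent $N(0,1/h)$ entries. Given a large constant $A$, it suffices to find $\kappa$ such that the event that $\theta$ lies in $\Theta_R$ and is not nonlinear has probability at most $Te^{-An}$.

Condition on the layers below $l$. Suppose they have norm at most $R$ and that $\tr\Cov(z_{l-1})\ge ch$, as is true for $l=1$. This covariance has bounded norm, so it has at least $c'h$ eigenvalues above $c'$. Hence $\tr\Cov(u_l)$ is at least $c'/h$ times a chi-square variable with $N\ge c'h^2$ degrees of freedom. We have $\PP(\chi^2_N\le\epsilon N)\le(e\epsilon)^{N/2}$. So there is $\delta>0$, depending on $A$, with $\tr\Cov(u_l)\ge\delta h$ except with probability $e^{-An}$.

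If layer $l$ also has norm at most $R$, then each $u_{l,j}$ has variance at most $C$, and $|\E u_l|^2\le Ch$. So for some constant $\delta'>0$, at least $\delta'h$ coordinates $u$ of $u_l$ satisfy $\Var u\ge\delta'$ and $|\E u|\le1/\delta'$.

For these coordinates, $\Var\sigma(u)$ and $\Var\sigma'(u)$ are bounded below by a positive constant. To see this, note that their laws are uniformly subgaussian and satisfy a Poincar\'e inequality with a uniform constant. Any sequence of such laws has a weakly convergent subsequence, along which these variances converge. The limit has variance at least $\delta'$ and satisfies the Poincar\'e inequality for smooth functions with compactly supported derivative. Its support therefore has no gaps and is an interval of positive length. Neither of the analytic functions $\sigma,\sigma'$ is constant on such an interval.

The bound for $\sigma$ continues the induction. At $l=T$, the bound for $\sigma'$ proves the lemma.
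\end{proof}

We fix this $\kappa$ from now on.

\subsection{Continuity of the derivative}
Changes of weights will be measured in operator norm. The matching norm on $\R^d$ is a clipped norm, of the kind used in compressed sensing \cite{kkr}:
$$\|v\|_\diamond=\max\big(|v|_\infty,\ |v|/\sqrt h\big).$$
We write $\|\cdot\|^\diamond$ for its dual, and assume throughout that $d\le h^2$.

\begin{lemma}\label{net}
Let $U\mapsto g_U$ be a linear map from a normed space of dimension at most $K^2h^2$ to functions on $\X$. Suppose that $|g_U|\le\delta$ and $\|g_U\|_{\rm sg}\le\delta/\sqrt h$ when $\|U\|\le1$. For $t\ge1$, with probability at least $1-e^{-t^2h^2}$,
$$\|(g_U(x_i))_i\|_\diamond\le Ct\delta\|U\|\quad\text{for all }U.$$
\end{lemma}

\begin{proof}
For a unit $U$, Markov's inequality gives $\PP(\sum_ig_U(x_i)^2>s^2\delta^2h)\le2^de^{-s^2h^2}$. Take $s=Ct$ and a union bound over a $1/2$-net of the unit sphere with at most $5^{K^2h^2}$ points.
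\end{proof}

Fix $\theta\in\Theta_R$, and put $\zeta=z_{T-1}-\E z_{T-1}$ and $\beta=\E u_T$, so that $u_T=W_T\zeta+\beta$. For matrices $W,U$ of the same shape as $W_T$, define
$$g_{W,U}=h^{-1}\sigma'(W\zeta+\beta)\cdot U\zeta,\qquad \Phi_WU=\big(g_{W,U}(x_i)-\E g_{W,U}\big)_i\in\R^d.$$

\begin{lemma}\label{holder}
With probability at least $1-e^{-h^2}$, for all $U$ and all $W,W'$ of norm at most $R+1$,
\begin{equation}\label{holdereq}
\|(\Phi_W-\Phi_{W'})U\|_\diamond\le C\|W-W'\|^{1/3}\|U\|.
\end{equation}
\end{lemma}

\begin{proof}
First fix $W,W'$ with $\|W-W'\|\le\delta\le4$, and let $\|U\|\le1$. Put $g=g_{W,U}-g_{W',U}$ and $v=U\zeta$. Then $|g|\le C\delta$. Writing $\circ$ for the entrywise product, the product rule gives
$$|\nabla g|\le C\delta/\sqrt h+Ch^{-1}\big|\big(\sigma''(W\zeta+\beta)-\sigma''(W'\zeta+\beta)\big)\circ v\big|.$$
The difference of second derivatives has Euclidean norm at most $C\delta\sqrt h$ and entries at most $C$. Let $D(x)$ be the distance from $v(x)$ to the cube $[-\delta^{-1/2},\delta^{-1/2}]^{h_T}$. Splitting $v$ into its nearest point in the cube and a remainder, we get
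$$|\nabla g|\le C\sqrt{\delta/h}+CD/h.$$

The function $D$ is $C$-Lipschitz, and $\E D^2\le\delta\sum_j\E v_j^4\le C\delta h$. By \eqref{herbst}, $\PP(D>\omega)\le e^{-\delta h}$ for $\omega=C'\sqrt{\delta h}$. Let $\chi=\min(1,(2-D/\omega)_+)$. Then $\chi g$ is $C\sqrt{\delta/h}$-Lipschitz on $\X$. The remainder $(1-\chi)g$ is bounded by $C\delta$ and is nonzero with probability at most $e^{-\delta h}$, so its subgaussian norm is at most $C\sqrt{\delta/h}$. Hence $\|g-\E g\|_{\rm sg}\le C\sqrt{\delta/h}$. By Lemma \ref{net}, the map $\Phi_W-\Phi_{W'}$ has norm at most $Ct\sqrt\delta$, except with probability $e^{-t^2h^2}$.

For $j\ge0$ take a $2^{-j}$-net $N_j$ of $\{\|W\|\le R+1\}$ with at most $e^{C(j+1)h^2}$ points. Apply the last bound, with $t=C\sqrt{j+1}$, to all pairs in $N_j\cup N_{j+1}$ at distance at most $2^{2-j}$. The total failure probability is at most $e^{-h^2}$. If $\|W-W'\|\le2^{-j}$, chaining through nearest net points bounds the norm of $\Phi_W-\Phi_{W'}$ by
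$$C\sum_{i\ge j}\sqrt{i+1}\,2^{-i/2}\le C2^{-j/3}.$$
For distances above $1$, subdivide the segment from $W$ to $W'$.
\end{proof}

\subsection{Sums of matrices of rank one}
We cannot expect $\Phi_{W_T}$ to be well conditioned with probability $1-e^{-cn}$, since a single input may have degenerate features with far larger probability. We will show that all such degeneracy is confined to a small set $S$ of inputs.

Let $\Lambda\ge1$, and let $\phi,\psi$ be $\Lambda/\sqrt h$-Lipschitz maps from $\X$ to Euclidean spaces of dimension at most $Kh$, with
\begin{equation}\label{phipsi}
\E\phi=0,\qquad\E\psi=0,\qquad\E|\phi|^2=\E|\psi|^2=1,\qquad\E\phi\psi^\top=0.
\end{equation}
In this subsection constants may depend on $\Lambda$. Write $\phi_i=\phi(x_i)$, $\psi_i=\psi(x_i)$ and $B_r=\sum_ir_i\phi_i\psi_i^\top$. Let $P_S$ be the orthogonal projection onto $\{\psi_i:i\in S\}^\perp$.

\begin{proposition}\label{rankone}
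There are $c_0,\gamma_0>0$ with the following property. If $0<\gamma\le\gamma_0$ and $n/d$ is large in terms of $\gamma$, then with probability at least $1-e^{-c_\gamma n}$ there is a set $S$ of at most $\gamma h$ indices such that
$$\|B_rP_S\|_*\ge c_0\|r\|^\diamond\quad\text{for all $r\in\R^d$ vanishing on $S$.}$$
With probability at least $1-e^{-ch}$ one can take $S=\emptyset$.
\end{proposition}

For $S=\emptyset$ this is a form of the nuclear norm quotient property, which was studied for Gaussian measurements in \cite{kkm}. It will be important that $c_0$ does not depend on $\gamma$.

Both $|\phi|$ and $|\psi|$ are at most $\Lambda'=2K\Lambda$. Fix $0<\epsilon\le1/10$ with
$$(1-\epsilon)(1-7\epsilon)-\epsilon\Lambda'^2\ge1/2.$$
Call $x$ \emph{typical} for a pair of subspaces $(E,E')$ if $|\phi(x)|$ and $|\psi(x)|$ are within $\epsilon$ of $1$, and the projections of $\phi(x)$ to $E$ and of $\psi(x)$ to $E'$ have length at most $\epsilon$. Put $m=\lfloor\epsilon^2h/(8K\Lambda^2)\rfloor$. If the subspaces have dimension at most $2m$, the projections have mean length at most $\epsilon/2$. Also $\E|\phi|$ and $\E|\psi|$ equal $1-O(1/h)$. So for such subspaces and large $h$, \eqref{herbst} gives
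\begin{equation}\label{typical}
\PP(x\text{ is not typical for }(E,E'))\le e^{-ch}.
\end{equation}

\begin{lemma}\label{smallball}
Let $\tau>0$, and let $t\in\R^d$ satisfy $|t|_\infty\le1$ and $\tau h\le|t|^2\le h$. For any fixed matrix $A_0$ and large $h$,
$$\PP\big(\|A_0+B_t\|_*\le c_\tau h\big)\le e^{-c_\tau h^2}.$$
\end{lemma}

\begin{proof}
Consider the convex function
$$\HH(A)=\max_{\|U\|\le1}\Big(\langle U,A\rangle-\tfrac12\|U\|_F^2\Big).$$
The maximizer is obtained from $A$ by capping its singular values at $1$. We have $0\le\HH(A)\le\|A\|_*$, and each singular value above $1/2$ contributes more than $1/8$ to $\HH(A)$.

Let $A_i=A_{i-1}+t_i\phi_i\psi_i^\top$, with maximizer $U_i$, and let $X_i=t_i\phi_i^\top U_{i-1}\psi_i$. Testing with $U_{i-1}$ shows that
\begin{equation}\label{step1}
\HH(A_i)\ge\HH(A_{i-1})+X_i.
\end{equation}
Call step $i$ typical if $x_i$ is typical for the spans $E,E'$ of the top $m$ left and right singular vectors of $A_{i-1}$. We claim that if step $i$ is typical and $\HH(A_{i-1})\le m/8$, then
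\begin{equation}\label{step2}
\HH(A_i)\ge\HH(A_{i-1})+X_i+t_i^2/8.
\end{equation}
Indeed, the remaining singular values of $A_{i-1}$ are at most $1/2$, so $U_{i-1}=A_{i-1}$ on $E'^\perp$. Let $e,e'$ be the normalized components of $\phi_i,\psi_i$ orthogonal to $E,E'$. Then $U_{i-1}+\frac12t_iee'^\top$ has norm at most $1$, and $(e\cdot\phi_i)(e'\cdot\psi_i)\ge(1-2\epsilon)^2\ge1/2$. Testing with this matrix gains at least $t_i^2/4-t_i^2/8$ over \eqref{step1}, as claimed.

For $\|U\|\le1$, the function $\phi^\top U\psi$ is centered and $C/\sqrt h$-Lipschitz. So the $X_i$ are conditionally subgaussian martingale differences, with total variance proxy $C|t|^2/h\le C$. Put $\omega=\min(m,\tau h)/64$. By the maximal inequality, all partial sums of the $X_i$ lie in $[-\omega,\omega]$, except with probability $2e^{-c\omega^2}$. By \eqref{typical}, fewer than $\tau h/2$ steps are atypical, except with probability $(de^{-ch})^{\tau h/2}$.

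Assume both events hold. If $\HH(A_i)>m/8$ for some $i$, then \eqref{step1} gives $\HH(A_d)\ge m/8-2\omega\ge\omega$. Otherwise \eqref{step2} applies at every typical step, and $\HH(A_d)\ge\tau h/16-\omega\ge\omega$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rankone}]
Apply Lemma \ref{net} to $\phi^\top U\psi$ and dualize. Except with probability $e^{-h^2}$,
\begin{equation}\label{upper}
\|B_r\|_*\le C_1\|r\|^\diamond\quad\text{for all }r.
\end{equation}

\emph{The set $S$.} Consider sequences of at most $2m$ distinct indices. Call a term of a sequence atypical if its input is not typical for the spans of the $\phi_i$ and of the $\psi_i$ over the preceding terms. Call a sequence of length $j$ bad if more than $\epsilon j$ of its terms are atypical. By \eqref{typical} and successive conditioning, a bad sequence of length $j$ exists with probability at most $(2d)^je^{-c\epsilon jh}\le e^{-c'jh}$.

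Let $S$ be a longest bad sequence, or the empty sequence if none is bad. Then $|S|\le\gamma h$ except with probability $2e^{-c'\gamma h^2}$, and $S$ is empty except with probability $2e^{-c'h}$. Take $\gamma_0$ small enough that $\gamma_0h\le m$. By maximality, if we append $j\le m$ new indices to $S$, then at most $\epsilon j$ of them are atypical.

\emph{Sparse vectors.} Let $r$ be supported on at most $m$ indices outside $S$. Append these to $S$ in order of decreasing $|r_i|$. The last observation applies to every initial segment, so by summation by parts the atypical terms contribute at most $\epsilon|r|_1$ to $|r|_1$.

For a typical term, let $e_i,e_i'$ be the normalized components of $\phi_i,\psi_i$ orthogonal to their predecessors. These form two orthonormal families, and $|\phi_i-e_i|$ and $|P_S\psi_i-e_i'|$ are at most $3\epsilon$. Thus $\|\phi_i\psi_i^\top P_S-e_ie_i'^\top\|_*\le7\epsilon$. By the choice of $\epsilon$,
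\begin{equation}\label{sparse}
\|B_rP_S\|_*\ge|r|_1/2.
\end{equation}

\emph{General vectors.} Let $\|r\|^\diamond=1$. Write $r=r'+r''$, where $r'$ keeps the $m$ entries of largest absolute value. Testing against a sign vector gives $|r'|_1\le1$, so $|r''|_\infty\le1/m$. Testing against $r''$ gives $|r''|^2\le\|r''\|_\diamond$, so $|r''|^2\le1/m$. Put $\delta=1/(4C_1+2)$, and call $r$ \emph{spread} if $\sqrt h|r''|>\delta$.

If $r$ is not spread, then $\|r''\|^\diamond\le\delta$ and so $|r'|_1\ge1-\delta$. If it also vanishes on $S$, then \eqref{upper} and \eqref{sparse} give
$$\|B_rP_S\|_*\ge(1-\delta)/2-C_1\delta=1/4.$$

For a fixed spread $r$ and a fixed matrix $A$, condition on the inputs in the support of $r'$, and apply Lemma \ref{smallball} with $t=mr''$ and $A_0=m(B_{r'}-A)$. This gives
$$\PP(\|B_r-A\|_*\le c_2)\le e^{-c_2h^2},$$
with $c_2$ independent of $\gamma$. The spread vectors have a $c_2/(4C_1)$-net in $\|\cdot\|^\diamond$ of size $e^{Cd}$. The matrices of rank at most $\gamma h$ and nuclear norm at most $C_1$ have a $c_2/4$-net in nuclear norm of size $e^{C\gamma h^2}$. To construct it, write each as $YZ^\top$, where $Y,Z$ have $\lfloor\gamma h\rfloor$ columns and Frobenius norm at most $\sqrt{C_1}$, and take nets for $Y$ and $Z$.

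If $\gamma_0$ and $d/h^2$ are small, a union bound over the two nets fails with probability at most $e^{-c_2h^2/2}$. Together with \eqref{upper}, it gives $\|B_r-A\|_*\ge c_2/2$ for all spread $r$ and all such $A$. Taking $A=B_r(I-P_S)$ completes the proof.
\end{proof}

\subsection{Solving the linearized equations}

\begin{corollary}\label{inverse}
There are constants $C_0$ and $0<\tau_0\le\kappa/2$ with the following property. Fix a nonlinear $\theta\in\Theta_R$ and a set $J$ of $\lfloor\tau_0h\rfloor$ active neurons. Given a set $S$ of indices, let $\U$ be the space of matrices $U$ such that
$$\text{the rows of $U$ outside $J$ vanish},\qquad U\zeta(x_i)=0\ \ (i\in S),\qquad\E g_{W_T,U}=0.$$
If $\gamma$ is small and $n/d$ is large in terms of $\gamma$, then with probability at least $1-e^{-c_\gamma n}$ there is an $S$ with $|S|\le\gamma h$ such that every $v\in\R^d$ vanishing on $S$ has the form
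$$v=\Phi_{W_T}U,\qquad U\in\U,\qquad\|U\|\le C_0\|v\|_\diamond.$$
With probability at least $1-e^{-ch}$ one can take $S=\emptyset$.
\end{corollary}

\begin{proof}
Let $P$ be the orthogonal projection onto the vectors supported on $J$ and orthogonal to $\E\sigma'(u_T)$. Then $P\sigma'(u_T)$ is centered, and $\E|P\sigma'(u_T)|^2\ge\kappa|J|-C$. Let $Q$ be the orthogonal projection onto the kernel of $\E[P\sigma'(u_T)\zeta^\top]$, a matrix of rank at most $|J|$. Since
$$\kappa^2h\le\tr\Cov\sigma'(u_T)\le C\E|\zeta|^2,$$
we have $\E|Q\zeta|^2\ge\E|\zeta|^2-C|J|\ge ch$ if $\tau_0$ is small.

So there are $\alpha,\alpha'$ comparable to $\sqrt h$ such that $\phi=P\sigma'(u_T)/\alpha$ and $\psi=Q\zeta/\alpha'$ satisfy \eqref{phipsi}, with $\Lambda\le C$. Take $S$ from Proposition \ref{rankone}. For any matrix $U_0$, the matrix $U=PU_0P_SQ$ satisfies
$$g_{W_T,U}=(\alpha\alpha'/h)\,\phi^\top U_0P_S\psi,$$
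and it lies in $\U$. The adjoint of $U_0\mapsto(\phi_i^\top U_0P_S\psi_i)_{i\notin S}$ is $r\mapsto B_rP_S$. The corollary follows by duality.
\end{proof}

\section{Geometry of the loss landscape -- typical parameters}\label{typicalparam}

\begin{theorem}\label{main}
There are $C,c_*>0$ such that if $n\ge Cd$, then with probability at least $1-e^{-c_*n}$ there is a Borel set $\B\subset\Theta_R$ with $\pi(\B)\le e^{-c_*n}$ such that every network in $\Theta_R\setminus\B$ is flexible.
\end{theorem}

\begin{remark}\label{convex}
By Proposition \ref{connect}, any two networks in $\Theta_R\setminus\B$ are joined by a straight path. No convex function of the predictions has a barrier on such a path, so this covers the logistic loss as well as $L$. Each of these networks is also joined to $M_y^*$ by a straight path, on which $L$ is nonincreasing. The set $\B$ does not depend on the labels.
\end{remark}

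We outline the idea before giving the proof.

{\bf Heuristic:} We must set $k$ output weights to zero, and $k$ is a small fraction of $h$. We fade out neurons with small output weights, and cancel the effect by moving the incoming weights of neurons with larger ones. Corollary \ref{inverse} allows this off $S$, and on $S$ we use only moves that have no effect. The remaining difficulty is that a large move can shift all predictions off $S$ by a large common amount. So we first make a very small move that frees three neurons, and then use those three to cancel the shift.

\begin{lemma}\label{lift}
Let $G$ be a smooth map between finite dimensional normed spaces, with $G(0)=0$. Suppose that for each $V$ with $\|V\|<\rho$ and each $v$, there is a $U$ with $\|U\|\le C_0\|v\|$ and $\|DG(V)U-v\|\le\|v\|/2$. If $\|v\|<\rho/(3C_0)$, then there is a path $V(t)$, $0\le t\le1$, with $V(0)=0$, $\|V(t)\|<\rho$ and $G(V(t))=tv$.
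\end{lemma}

\begin{proof}
Applying the hypothesis repeatedly to the error gives an exact solution of $DG(V)U=v$ with $\|U\|\le2C_0\|v\|$. In particular $DG(V)$ is onto, so this solution extends smoothly to nearby $V$ with norm at most $3C_0\|v\|$. A partition of unity gives a smooth vector field with these properties on the open ball of radius $\rho$. Take its integral curve from $0$.
\end{proof}

\begin{proposition}\label{free}
Let $n/d$ be large and fix a nonlinear $\theta\in\Theta_R$. With probability at least $1-e^{-cn}$, either $\eta$ is not generic or $\theta$ is flexible.
\end{proposition}

\begin{proof}
Take $2\lfloor\tau_0h\rfloor$ active neurons. Split them into equal halves $J$ and $J'$ so that $|a_j|\ge A$ on $J$ and $|a_j|\le A$ on $J'$, where $A=\min_J|a_j|$. If $A=0$ and $\eta$ is generic, then $\theta$ is already slack. So assume $A>0$.

For $\alpha\in\R^{h_T}$, let $Z\alpha=(\alpha\cdot(z_T(x_i)-\E z_T))_i$. By Lemma \ref{net}, except with probability $e^{-h^2}$,
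\begin{equation}\label{Zbound}
\|Z\alpha\|_\diamond\le C\sqrt h\,|\alpha|\quad\text{for all }\alpha.
\end{equation}
Assume \eqref{holdereq}, \eqref{Zbound} and the conclusion of Corollary \ref{inverse}, with a small constant $\gamma$ to be chosen last. Assume also that $\eta$ is generic. We will reach a slack network without changing $\eta$ or $F$.

There are two basic moves. Call $\alpha$ \emph{admissible} if it is supported on $J'$ and orthogonal to $\E z_T$ and to $z_T(x_i)$ for all $i\in S$. Adding an admissible $\alpha$ to $a$ changes $F$ by $Z\alpha$, which vanishes on $S$.

For the second move, write $W=W_T$, and let $D$ be diagonal with entries $A/a_j$ on $J$ and zero elsewhere. Thus $\|D\|\le1$. For $V\in\U$, replace $W$ by $W+DV$, adjusting $b_T$ to keep $\beta$ fixed. Write the resulting change in $F$ as $Ah\,G(V)$. Then $G$ maps $\U$ to the vectors vanishing on $S$, and
\begin{equation}\label{DG}
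DG(V)U=\big(g_{W+DV,U}(x_i)\big)_i=\Phi_WU+(\Phi_{W+DV}-\Phi_W)U+\bar g(V,U)\one,
\end{equation}
where $\bar g(V,U)=\E g_{W+DV,U}$. Since $\bar g(0,U)=0$, we have $|\bar g(V,U)|\le C\|V\|\|U\|$. The two moves involve disjoint sets of neurons, so their effects add.

\emph{Freeing three neurons.} In a subspace of $\R^{J'}$ of codimension at most $|J'|/2$, the projection of some coordinate vector $e_j$ has squared length at least $1/2$. Adding a multiple of this projection, of length at most $2|a_j|$, makes $a_j$ zero. Do this three times in the admissible subspace, each time also requiring that the coordinates already treated do not change. The codimension is at most $|S|+3\le|J'|/2$. We obtain an admissible $\alpha$ with $|\alpha|\le26A$ such that $a+\alpha$ has three zeros in $J'$.

Let $v_1=-Z\alpha/(Ah)$. By \eqref{Zbound}, $\|v_1\|_\diamond<\rho_1/(3C_0)$, where $\rho_1=C_2/\sqrt h$. We have $\|\one\|_\diamond=\max(1,\sqrt{d/h})$. So for $\|V\|\le\rho_1$, the last two terms of \eqref{DG} have norm at most
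$$C\big(h^{-1/6}+\sqrt d/h\big)\|U\|\le\|U\|/(2C_0).$$
Corollary \ref{inverse} and Lemma \ref{lift} now give a path with $G(V(t))=tv_1$. Follow it while adding $t\alpha$ to $a$. Then $F$ stays constant. Let $V_1$ be the endpoint, and from now on write $a$ for $a+\alpha$. Its entries on $J'$ are at most $27A$ in absolute value.

\emph{Controlling the common shift.} Since $|S|\le q$, some affine function $\ell$ vanishes at $z_{T-1}(x_i)$ exactly when $i\in S$. Since $\sigma$ is not affine, there are $t_0,s$ such that
$$\varphi(t)=\sigma(t+t_0+s)-2\sigma(t+t_0)+\sigma(t+t_0-s)$$
has $\varphi(0)\ne0$. Since $\sigma'$ has limits, $\varphi(t)\to0$ as $t\to\pm\infty$. Give the three free neurons the preactivations $N\ell+t_0$ and $N\ell+t_0\pm s$, which does not change $F$. Using their output weights and the output bias, we can now add to $F$ any multiple of the vector
$$w_i=1-\varphi\big(N\ell(z_{T-1}(x_i))\big)/\varphi(0).$$
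This vector vanishes on $S$, and $\|w-\one_{S^c}\|_\diamond\le1$ for large $N$.

Consider
$$\widetilde G(V,\tau)=G(V_1+V)-G(V_1)+\tau w,$$
with the norm $\max(\|V\|,|\tau|)$ on its domain. Let $\rho$ be a small constant and $\|V\|<\rho$. For large $h$ we have $\|V_1+V\|\le2\rho$. Given $v$ vanishing on $S$, take $U$ from Corollary \ref{inverse} and put $\tau'=-\bar g(V_1+V,U)$. Then $|\tau'|\le C\rho\|U\|$. The derivative of $\widetilde G$ in the direction $(U,\tau')$ vanishes on $S$. By \eqref{DG}, it differs from $v$ by a vector of norm at most $C\rho^{1/3}\|U\|$. So $\widetilde G$ satisfies the hypothesis of Lemma \ref{lift} for a constant $\rho>0$ that does not depend on $\gamma$.

\emph{Freeing $k$ neurons.} Choose $J''\subset J'$ of size $2(k+|S|+1)$, avoiding the three free neurons. This is possible when $\gamma$ and $d/h^2$ are small. Consider the polytope of $t\in[0,2]^{J''}$ for which $\alpha=((t_j-1)a_j)_{j\in J''}$ is admissible. It contains $(1,\dots,1)$. Take a vertex that minimizes $\sum t_j$. At most $|S|+1$ of its coordinates lie strictly between $0$ and $2$, and at most $|J''|/2$ equal $2$. So at least $k$ equal $0$.

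For the corresponding $\alpha$, the vector $a+\alpha$ has at least $k$ zeros in $J''$, and $|\alpha|\le27A\sqrt{|J''|}$. By \eqref{Zbound}, the vector $v_2=-Z\alpha/(Ah)$ satisfies
$$\|v_2\|_\diamond\le C\sqrt{\gamma+(k+1)/h}<\rho/(3C_0),$$
once $\gamma$ is small and $n/d$ is large. Lemma \ref{lift} gives a path on which $\widetilde G=tv_2$. Follow it while adding $t\alpha$ to $a$. Again $F$ stays constant, and the endpoint is slack.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\B$ consist of the $\theta\in\Theta_R$ that are not nonlinear, or have $\eta$ not generic, or fail one of the three estimates assumed in the last proof. These are Borel conditions on $\theta$ and the sample. By Lemmas \ref{generic} and \ref{nonlinear} and Fubini's theorem, the expected value of $\pi(\B)$ is at most $e^{-n}+e^{-cn}$. Apply Markov's inequality.
\end{proof}

\section{Geometry of the loss landscape -- typical global minima}\label{typicalmin}

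The manifold $M_y$ has measure zero, so Theorem \ref{main} by itself does not prevent it from lying inside $\B$. We now show that, for generic labels, it is too large for that.

Let $\vol$ denote $(n-d)$-dimensional Hausdorff measure, and let $\Jac=\det(DF\,DF^\top)^{1/2}$. Writing $\pi(\theta)$ for the density of $\pi$, define
$$\nu_y(E)=\int_{E\cap M_y\cap\{\Jac>0\}}\frac{\pi(\theta)}{\Jac(\theta)}\,d\vol(\theta).$$
After normalization, $\nu_y$ is the Bayesian posterior given $F=y$ under the prior $\pi$. Let $Y=[-K,K]^d$.

\begin{theorem}\label{giant}
There are $C,c>0$ such that if $n\ge Cd$, then with probability at least $1-e^{-ch}$ the following hold.
\begin{enumerate}
\item For all $y\in Y$ outside a set of Lebesgue measure $e^{-cn}$, the set $M_y$ is a smooth manifold of dimension $n-d$, its intersection with $\Theta_R$ has positive volume, and
$$\frac{\vol(M_y^*\cap\Theta_R)}{\vol(M_y\cap\Theta_R)}\ge1-e^{-cn},\qquad\frac{\nu_y(M_y^*)}{\nu_y(M_y)}\ge1-e^{-cn}.$$
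\item For every $y\in Y$ and every $\ell\ge de^{-cn/d}$, the path component of $\{L\le\ell\}$ containing $M_y^*$ carries all but a fraction $e^{-cn}$ of $\pi\{L\le\ell\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
As in \cite{cooper}, part (1) may require perturbing the labels. A random change of size $e^{-cn/(2d)}$ in each label is enough. Part (2) needs no perturbation, so it applies to labels $\pm1$.
\end{remark}

\begin{lemma}\label{lower}
Let $\epsilon>0$ and $E=\{\theta\in\Theta_R:\Jac(\theta)\ge e^{-\epsilon n}h^{d/2}\}$. If $n/d$ is large in terms of $\epsilon$, then with probability at least $1-e^{-c_\epsilon h}$ we have $\nu_y(E)\ge e^{-\epsilon n}$ for every $y\in Y$.
\end{lemma}

\begin{proof}
We start from a large set on which $F$ is roughly equal to $y$, and move most of its mass toward $M_y$ by small translations. We choose $\delta$ small in terms of $\epsilon$, then $s_0$ small in terms of $\delta$, and then $n/d$ large.

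\emph{The starting set.} Fix a small constant $c_1$. Let $\Omega$ be the set of nonlinear $\theta\in\Theta_{(1-\delta)R}$ with $|\E f_\theta|\le1$ and $c_1\le\sqrt h|a_j|\le2c_1$ for all $j$. Under $\pi$ the layers are independent. By scaling, the hidden layers have norm at most $(1-\delta)R$ with probability at least $(1-\delta)^n$. Given the hidden layers, the condition on $a$ has probability at least $e^{-Ch}$. It implies $|a|\le R/2$ and $|a\cdot\E z_T|\le R\sqrt h/4$, so the condition on the output bias then has probability at least $e^{-Ch}$ too. By Lemma \ref{nonlinear},
$$\pi(\Omega)\ge(1-\delta)^ne^{-Ch}-e^{-n}\ge e^{-2\delta n}.$$

Call $\theta\in\Omega$ good if \eqref{holdereq} holds, Corollary \ref{inverse} holds for some $J$ with $S=\emptyset$, and $\|F(\theta)-y\|_\diamond\le s_0\sqrt h$ for all $y\in Y$. Since $\|f_\theta\|_{\rm sg}\le C$, the last condition fails with probability at most $2de^{-cs_0^2h}+2^de^{-cs_0^2h^2}$. So each $\theta\in\Omega$ is good except with probability exponentially small in $h$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-c_\epsilon h}$ there is a compact set $\Gamma_0$ of good networks with $\pi(\Gamma_0)\ge e^{-2\delta n}/4$. Fix such a sample and any $y\in Y$.

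\emph{Slices.} Use the coordinates $W=W_T$ and $\xi=(\eta,\beta,a,\E f_\theta)$. This change of coordinates only translates $b_T$ and then $b_{T+1}$, so it preserves volume. On a slice where $\xi$ is fixed, $\theta$ is a $C$-Lipschitz function of $W$, and $|\theta|_h^2$ is $Cn$-Lipschitz on the bounded sets we use. The map $H=(F-y)/\sqrt h$ has derivative
$$DH(W)U=\Phi_W\big(\sqrt h\diag(a)U\big)$$
along the slice.

Suppose the slice meets $\Gamma_0$, in the set $\Gamma_0^\xi$. Then $\sqrt h\diag(a)$ and its inverse are bounded, so $DH$ is H\"older with exponent $1/3$ and constant $C$. Iterating on the error as in Lemma \ref{lift}, we find constants $\rho,C_3$ such that, whenever $\dist(W,\Gamma_0^\xi)\le\rho$,
\begin{equation}\label{onto}
\text{every $v\in\R^d$ equals $DH(W)U$ for some $U$ with $\|U\|\le C_3\|v\|_\diamond$.}
\end{equation}

\emph{Translations.} Let $s_{j+1}=s_j^{13/12}+C_4s_j^{7/6}$, with $C_4$ a large constant. For small $s_0$ we have $s_{j+1}\le s_j/2$. Define the compact sets
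$$\Gamma_j=\Big\{(W,\xi):\ \dist(W,\Gamma_0^\xi)\le2C_3\sum_{i<j}s_i,\ \ \|H\|_\diamond\le s_j\Big\}.$$
They lie in $\Theta_R$ when $s_0$ is small. We claim that
\begin{equation}\label{iterate}
\pi(\Gamma_{j+1})/s_{j+1}^d\ \ge\ \exp\big(-Cns_j^{1/12}\big)\,\pi(\Gamma_j)/s_j^d.
\end{equation}

It suffices to prove this in each slice, for the measure $\pi^\xi=\pi(W,\xi)\,dW$. Write $s=s_j$ and $s'=s^{13/12}$. Consider an operator norm ball $B(W_0,\sqrt s)$ that meets $\Gamma_j^\xi$. By averaging over $v$, there is a $v$ with $\|v\|_\diamond\le s+s'$ such that the points with $\|H-v\|_\diamond\le s'$ carry at least a fraction $(s'/(s+s'))^d$ of the mass of $\Gamma_j^\xi\cap B(W_0,\sqrt s)$. By \eqref{onto}, there is a $U$ with $DH(W_0)U=-v$ and $\|U\|\le2C_3s$. For each of these points $W$, the H\"older bound gives
$$\|H(W+U)\|_\diamond\le s'+C_4s^{7/6}=s_{j+1}.$$
Translation by $U$ changes the density by a factor of at most $e^{Cns}$. Hence
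$$\pi^\xi\big(\Gamma_{j+1}^\xi\cap B(W_0,\sqrt s+2C_3s)\big)\ge e^{-Cns}\Big(\frac{s'}{s+s'}\Big)^d\pi^\xi\big(\Gamma_j^\xi\cap B(W_0,\sqrt s)\big).$$
This is trivially true for all other $W_0$. Integrate over $W_0$. The volumes of the two balls differ by a factor of at most $(1+2C_3\sqrt s)^n$, and
$$\frac{s'}{s+s'}=\frac{s_{j+1}}{s_j}\cdot\frac1{(1+s^{1/12})(1+C_4s^{1/12})}.$$
This proves \eqref{iterate}.

\emph{The Jacobian.} At a point of $\Gamma_j$, \eqref{onto} shows that the image under $DF$ of a Euclidean ball of radius $C\sqrt h$ contains $\{\|v\|_\diamond\le\sqrt h\}$. So it contains a cube of side $\min(\sqrt h,h/\sqrt d)$. This image has volume at most $\Jac\cdot(C\sqrt{h/d})^d$. Therefore
$$\Jac\ge(c\min(d,h))^{d/2}\ge e^{-\epsilon n}h^{d/2}$$
for large $n/d$, and so $\Gamma_j\subset E$.

\emph{The limit.} Since $E$ is compact and $F$ is a submersion near $E$, the function $y'\mapsto\nu_{y'}(E)$ is upper semicontinuous. By the coarea formula, it is the density of the image of $\pi|_E$ under $F$. Now $F(\Gamma_j)$ lies in the Euclidean ball of radius $s_jh$ about $y$, whose volume is at most $(Cs_jh/\sqrt d)^d$. Letting $j\to\infty$ and using \eqref{iterate},
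$$\nu_y(E)\ge\tfrac14\exp\Big(-2\delta n-Cns_0^{1/12}-d\log\big(Ch/\sqrt d\big)\Big).$$
The last term in the exponent is $o(n)$ as $n/d\to\infty$, so this is at least $e^{-\epsilon n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{giant}]
Assume the conclusions of Theorem \ref{main} and of Lemma \ref{lower} with $\epsilon=c_*/10$. By Sard's theorem, $M_y$ is a smooth manifold of dimension $n-d$ for almost every $y$, as in \cite{cooper}. The coarea formula gives
$$\int\nu_y(\B)\,dy\le\pi(\B)\le e^{-c_*n}.$$
So $\nu_y(\B)\le e^{-c_*n/2}$ outside a set of labels of measure $e^{-c_*n/2}$. Every point of $M_y\cap\Theta_R$ outside $\B$ lies in $M_y^*$, and $\nu_y(E)\ge e^{-\epsilon n}$. This proves the statement about $\nu_y$.

For the statement about volume, apply the same argument with $\lambda=0$, so that $\pi$ has constant density. On $\Theta_R$ each row of $DF$ has length at most $C\sqrt h$, so $\Jac\le(C\sqrt h)^d$. Therefore
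$$\frac{\vol(M_y\cap\B)}{\vol(M_y\cap E)}\le C^de^{\epsilon n}\,\frac{\nu_y(\B)}{\nu_y(E)}\le e^{-c_*n/5}.$$

For (2), take $c\le c_*/10$. The set $Y$ contains a cube of side $e^{-cn/(2d)}$ with a vertex at $y$, and $L\le\ell$ whenever $F$ lies in this cube. Integrating Lemma \ref{lower} over the cube gives $\pi\{L\le\ell\}\ge e^{-cn/2-\epsilon n}$. So $\B$ carries a fraction at most $e^{-cn}$ of this mass. By Remark \ref{convex}, all other points of $\Theta_R\cap\{L\le\ell\}$ are joined to $M_y^*$ within $\{L\le\ell\}$.
\end{proof}

\section{Gradient flow avoids the exceptional set}\label{flow}

In this section the gradient $\nabla$ and the Laplacian $\Delta$ are taken in $\theta$, for the Euclidean norm $|\cdot|_h$. The flow $\dot\theta_t=-\nabla L(\theta_t)$ then trains all layers in the usual neural tangent parameterization.

\begin{theorem}\label{gf}
There are $C,c>0$ such that if $n\ge Cd$, then with probability at least $1-e^{-cn}$ the following holds. For all $y\in\R^d$, all $\ell\in[d,n]$ and all
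$$0\le t\le c\sqrt{n/\ell}\,(\log n)^{-(T+1)/2},$$
we have
$$\pi\big\{\theta_0:\ L(\theta_0)\le\ell,\ \ \theta_s\in\Theta_R\text{ for }0\le s\le t,\ \ \theta_t\in\B\big\}\le e^{-cn}.$$
\end{theorem}

\begin{remark}
For a Gaussian initialization and labels in $Y$, the mean of $L(\theta_0)$ is at most $Cd$. So if $n\gg d(\log n)^{T+1}$, the allowed time tends to infinity. With high probability, two runs stopped at any fixed time are then joined by a straight path, unless one of them has left $\Theta_R$.
\end{remark}

\begin{proof}
We bound the rate $\Delta L$ at which the flow compresses volume. Fix $\theta\in\Theta_R$. Let $D_l=\diag\sigma'(u_l)$, and let $N_l$ be the Gram matrix of the gradients $\nabla u_{l,j}$. Then
$$N_l=\big(1+|z_{l-1}|^2/h\big)I+W_lD_{l-1}N_{l-1}D_{l-1}W_l^\top,$$
where the last term is absent for $l=1$. By induction, $\|N_l\|\le C$ on $\X$, and $N_l$ is $C$-Lipschitz in $x$ for the Frobenius norm. In particular $|\nabla f_\theta|\le C$. Also the vector $w_l$ with entries $\sigma''(u_{l,j})(N_l)_{jj}$ is $C$-Lipschitz, with bounded entries. The chain rule gives
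$$\Delta u_1=0,\qquad\Delta u_{l+1}=W_{l+1}(D_l\Delta u_l+w_l).$$

Center this recursion at each step. That is, put
$$v_1=0,\qquad v_{l+1}=W_{l+1}(D_lv_l+w_l)-m_{l+1},$$
where $m_{l+1}$ is the constant vector that makes $\E v_{l+1}=0$. All $|v_l|$ and $|m_l|$ are at most $C\sqrt h$. Let $m_\theta$ be the parameter direction that moves each bias $b_l$, $l\ge2$, by $m_l$. Then $\Delta u_l-v_l$ satisfies the same recursion as the derivative of $u_l$ in this direction. So, with $g_\theta=v_{T+1}$,
\begin{equation}\label{laplace}
\Delta f_\theta=\langle m_\theta,\nabla f_\theta\rangle+g_\theta,\qquad|m_\theta|_h\le C\sqrt h.
\end{equation}

We claim that $\|g_\theta\|_{\rm sg}\le C(\log n)^{T/2}$. Suppose that a set $E_l$ of measure at least $3/4$ and a number $\Lambda_l\ge1$ satisfy
$$|v_l(x')-v_l(x)|\le\Lambda_l|x'-x|\qquad(x\in E_l,\ x'\in\X),$$
as is true for $E_1=\X$ and $\Lambda_1=1$. Each coordinate of $v_l$ is at most its median on a subset of $E_l$ of measure at least $1/4$. Everywhere, it exceeds the median by at most $\Lambda_l$ times the distance to this subset. The same argument applies from below. By \eqref{herbst} and centering, each coordinate has subgaussian norm at most $C\Lambda_l$.

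So $|v_l|_\infty\le C\Lambda_l\sqrt{\log n}$ on a set $E_{l+1}\subset E_l$ with $\mu(E_l\setminus E_{l+1})\le1/(4T)$. The identity
$$D_l(x')v_l(x')-D_l(x)v_l(x)=D_l(x')\big(v_l(x')-v_l(x)\big)+\big(D_l(x')-D_l(x)\big)v_l(x)$$
continues the induction with $\Lambda_{l+1}=C\Lambda_l\sqrt{\log n}$. This proves the claim.

On $\Theta_R$, the value $g_\theta(x)$ is $n^C$-Lipschitz in $\theta$, uniformly in $x\in\X$. Apply Markov's inequality as in Lemma \ref{net}, with a union bound over a fine net of $\Theta_R$ of size $e^{Cn\log n}$. With probability at least $1-e^{-n}$,
$$\sum_ig_\theta(x_i)^2\le Cn(\log n)^{T+1}\quad\text{for all }\theta\in\Theta_R.$$
Now $\Delta L=2\sum_i|\nabla f_\theta(x_i)|^2+2\sum_i(f_\theta(x_i)-y_i)\Delta f_\theta(x_i)$. By \eqref{laplace}, on $\Theta_R$ we have
$$\Delta L\le Cd+C\sqrt h\,|\nabla L|+C\sqrt{nL}\,(\log n)^{(T+1)/2}.$$

Let $\Omega$ be the set in the theorem. Along a trajectory from $\Omega$, we have $L\le\ell$ and $\int_0^t|\nabla L|\,ds\le\sqrt{t\ell}$. So the density of $\pi$ falls by a factor of at most $e^{C\sqrt{nt\ell}}$. The time $t$ map is injective, has Jacobian $\exp(-\int_0^t\Delta L\,ds)$, and sends $\Omega$ into $\B$. Therefore
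$$\pi(\Omega)\le\pi(\B)\exp\Big(Ctd+C\sqrt{nt\ell}+Ct\sqrt{n\ell}\,(\log n)^{(T+1)/2}\Big).$$
Since $td\le t\ell\le cn$, the exponent is at most $C\sqrt c\,n$. For small $c$, Theorem \ref{main} finishes the proof.
\end{proof}

\section{Discussion}

In our setting, up to a constant factor, the parameter count that makes $M$ nonempty already makes it almost connected. A layer with $d$ neurons is not needed. The component $M_y^*$ is invariant under permutations of neurons, so a typical global minimum is connected to each of its permuted copies at zero loss. If the labels come from a teacher drawn from $\pi$, then by Theorem \ref{main} the teacher lies in $M_y^*$ with high probability. So do the networks of Lemma \ref{fit}, which are built only to memorize the sample. Membership in this component therefore does not distinguish the true function from a memorizing one.

We have not shown that $M$ is connected, only that its other components have exponentially small volume in $\Theta_R$. The paths we construct may leave $\Theta_R$, and we make no claim about minima with unbounded layer norms. Theorem \ref{gf} does not assert that gradient flow converges or that it stays in $\Theta_R$. The proofs also use analyticity of $\sigma$, which excludes ReLU, and they require the input dimension to be comparable to the width.

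It would be interesting to remove these restrictions, and to know whether the giant component is already present when $n\ge(1+\epsilon)d$.

\end{document}
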